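# More Supervision, Less Memory: Unconditional Tradeoffs in Weakly Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of an $s$-sparse Gaussian mixture in $d$ dimensions from $n$ samples whose labels are genuine with probability $\alpha$ and random otherwise. Yi et al. (2016) identified a regime in which this problem is statistically solvable but hard for statistical query algorithms. We determine how much memory an arbitrary one-pass algorithm needs in that regime, with no oracle model, no hardness conjecture and no limit on running time. We assume that the signal strength $\gamma$ is at most one and that $d$ exceeds a fixed large power of $n$.

Without labels, the answer is about $sd\log d/\gamma^2$ bits, the cost of storing the smallest sample that suffices statistically. As $\alpha$ grows, the memory decreases along an explicit curve, which we identify up to a factor $n^{o(1)}$. It passes from superlinear to sublinear at a sharp constant, reaches a plateau, and then drops by a polynomial factor at the computational boundary. The lower bound follows from a general theorem that reduces any one-pass test for a sparse planted structure to automata that each read a single feature.

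## 1 Introduction

Labels are often unreliable, and one would like to know what their quality is worth in computational resources. Let $z\in\{\pm1\}$ be a hidden class. Given $z$, let $x\in\mathbb R^d$ be Gaussian, with class means whose difference is $s$-sparse and has squared norm $\gamma$. The observed label equals $z$ with probability $\alpha$ and is a fair coin otherwise. For detecting that the means differ, Yi, Wang, Yang, Caramanis and Liu (2016) obtained the information-theoretic boundary and, up to logarithms, the computational boundary:
$$
\gamma^*=\sqrt{\frac{s\log d}{n}}\wedge\frac{s\log d}{\alpha^2n},\qquad
\bar\gamma^*=\sqrt{\frac{s^2}{n}}\wedge\frac{s\log d}{\alpha^2n}.
$$
The gap between them closes as $\alpha$ grows, which they call "more supervision, less computation".

Their work leaves two questions. First, its computational lower bound applies to algorithms that see the data only through an adversarial oracle. Does anything provably change at $\bar\gamma^*$ for algorithms that see the samples? Second, it says where the problem is hard, but not how its cost depends on $\alpha$ there. How much of a computational resource does a given amount of supervision save?

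We answer both questions when the resource is the memory $M^*$ needed for one pass over the data. Measure supervision by $a$ and the surplus of samples by $b$, where
$$
\frac{n\alpha^2\gamma}{4s}=2a^2\log n,\qquad \frac{n\gamma^2}{s}=n^{b^2}.
$$
Under the conditions of §3, and up to factors $n^{o(1)}$, there are four regimes.

| | Regime | Bits per feature, $M^*/d$ |
|---|---|---|
| (i) | $\gamma^*\ll\gamma\ll\bar\gamma^*$ and $a\le 1-b$ | $n^{1-(a+b)^2}$ |
| (ii) | $\gamma^*\ll\gamma\ll\bar\gamma^*$ and $1-b\le a\le1$ | $n^{(1-a)^2-b^2}$ |
| (iii) | $\gamma^*\ll\gamma\ll\bar\gamma^*$ and $a\ge1$ | $n^{-b^2}$ |
| (iv) | $\gamma\ge C\bar\gamma^*\sqrt{\log d}$ | at most $1/s$ |

Thus labels that are too weak to move the statistical boundary can still save a factor $n$ in memory. The computational boundary also appears unconditionally, since the memory falls by a polynomial factor when it is crossed.

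### 1.1 Further Related Work, Contributions, and Notation

Steinhardt, Valiant and Wager (2016) proposed memory as a way to study the hardness of learning. One line of lower bounds goes through communication complexity (Braverman et al., 2016; Dagan and Shamir, 2018). Dudeja and Hsu (2024) use it to separate the easy and hard phases of tensor PCA for linear-memory algorithms. Garg, Hastings, Pabbaraju and Sharan (2026) treat several planted problems and allow several passes. For one-pass sparse PCA with a constant spike, they prove $Mn\gtrsim d^{0.99}/s$. A second line begins with Raz (2016). For parities with bias $\epsilon$, Garg, Kothari, Liu and Raz (2021) obtain a bound proportional to $1/\epsilon$, whereas the cost of storing the samples is proportional to $1/\epsilon^2$.

The closest recent work is the preprint arXiv:2612.42591. Its Appendix E proves a one-pass memory lower bound for testing an $s$-sparse non-Gaussian direction of order $m$ when $s\gtrsim n^{1/m}$, up to a logarithm. For $m=2$ this is the unlabeled $s^2$ barrier, so the link between that barrier and memory is not new here.

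To our knowledge, the following two contributions are new.

(i) We give matching memory bounds in the intractable regime as a function of both supervision and signal strength.

(ii) We give a general reduction from streaming tests to single-feature automata. It loses only a constant factor in memory.

The reduction uses the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), the entropy proof of finite de Finetti theorems (Brandão and Harrow, 2013), and Maurey's device of representing a distribution by samples. Our upper bounds screen features with the labels before an unsupervised step, as Azar and Nadler (2024) do to save time. They also use the scan statistic (Berthet and Rigollet, 2013) and subsampling of features, as in Garg et al. (2026).

Our results have three limitations. They concern one pass. They require $d\ge n^{C_0}$ for a large absolute constant that we have not optimized. They do not give lower bounds on running time.

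**Notation.** Logarithms are natural. The letters $c,C$ denote absolute constants that may change from line to line, while subscripted constants are fixed. We write $H$, $I$, $D$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation, and $\|\cdot\|$ for the $\ell_1$ norm of a measure. The data matrix has rows $x_t$, columns $X_j$ and entries $x_{tj}$.

## 2 Background

### 2.1 Problem Setup

Let $z$ be uniform on $\{\pm1\}$, let $y\in\{\pm1\}$ equal $z$ with probability $(1+\alpha)/2$, and let $g\sim N(0,I_d)$ be independent. Put $\beta=\sqrt{\gamma/(4s)}$. From $n$ independent copies of $(y,x)$ we test
$$
H_0:\ x=g\qquad\text{versus}\qquad H_1:\ x=\beta z\mathbf 1_S+g\ \text{ for some }S\subset[d],\ |S|=s. \tag{2.1}
$$
This is the family on which Yi et al. prove their lower bounds. Our lower bounds therefore also hold for their full parameter space. Our upper bounds are stated for (2.1).

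The vector $yx$ is independent of $y$, and $y$ is a fair coin. Replacing $x$ by $yx$ gives an equivalent problem without labels:
$$
x_t=g_t\qquad\text{versus}\qquad x_t=\beta z_t\mathbf 1_S+g_t,\quad z_t\in\{\pm1\}\text{ i.i.d. with mean }\alpha. \tag{2.2}
$$
We work with (2.2) from now on. Three quantities govern the problem:
$$
\lambda=\sqrt n\,\alpha\beta,\qquad \kappa=\sqrt n\,\beta^2,\qquad q=\frac{s\log d}{n\gamma^2}.
$$
Here $\lambda$ and $\kappa$ are the signal-to-noise ratios of the mean and the variance of one planted column. The quantity $q$ is, up to a constant, the fraction of the sample that an unsupervised test needs. Note that
$$
\kappa^2sq=(\log d)/16. \tag{2.3}
$$
The intractable regime of Yi et al. is $q=O(1)$, $\kappa=o(1)$, $\lambda^2=o(\log d)$.

### 2.2 Computational Model

**Definition 2.1 (One-pass test).** A one-pass test with $M$ bits has states $u_t=F_t(u_{t-1},x_t)\in\{0,1\}^M$ and outputs a function $\phi(u_n)\in\{0,1\}$. The initial state and the measurable maps $F_t,\phi$ are arbitrary. They may depend on a random seed, which is not charged to memory. The risk of the test is
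$$
\mathbb P_0(\phi=1)+\max_S\mathbb P_S(\phi=0).
$$
We denote by $M^*$ the least $M$ for which some test has risk at most $1/2$.

## 3 Main Results

We describe the intractable regime by the following conditions, where $c_0,C_0>0$ are absolute constants:
$$
d\ge n^{C_0},\qquad \gamma\le1,\qquad q\le1,\qquad \kappa\le1,\qquad \lambda^2\le c_0\log d. \tag{3.1}
$$

### 3.1 Memory Limits

**Theorem 3.1.** *Let $n\to\infty$, with (3.1) and $\log d=n^{o(1)}$. Suppose that $\lambda/\sqrt{2\log n}\to a\in[0,\infty]$ and $n\gamma^2/s=n^{b^2+o(1)}$ with $b>0$. Then*
$$
M^*=d\cdot n^{\psi(a,b)+o(1)},\qquad \psi(a,b)=\max\bigl\{1-(a+b)^2,\ (1-a)_+^2-b^2\bigr\}.
$$

The first term is the larger one when $a+b\le1$, and the second otherwise. In particular, the memory passes from superlinear to sublinear at
$$
\alpha=\bigl(1-b+o(1)\bigr)\sqrt{8s\log n/(n\gamma)}.
$$

The theorem follows from two explicit bounds. We begin with the lower bound.

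**Theorem 3.2.** *There are absolute constants $c_0,C_0,C_1,n_0$ such that the following holds under (3.1) for $n\ge n_0$. Let $q_-=q\,e^{-C_1(1+\kappa\sqrt{\log n})}$ and*
$$
M_1=nd\,\exp\Bigl\{-\tfrac12\Bigl(\lambda+\sqrt{2\log(1/q_-)}\Bigr)^2\Bigr\},\qquad
M_2=\frac{q_-d}{\log^6d}\,\exp\Bigl\{\tfrac12\bigl(\sqrt{2\log n}-\lambda\bigr)_+^2\Bigr\}.
$$
*Every one-pass test with at most $M_1\vee M_2$ bits has risk at least $1-1/n$.*

To see where these terms come from, note that a scan succeeds once it holds about a fraction $q$ of the planted columns. The term $M_1$ is the cost of storing the null columns that the labels cannot tell apart from those columns. The term $M_2$ also charges for the screening itself, since a column must be tracked before it can be selected.

Next we give the matching tests.

**Theorem 3.3.** *Let $n\to\infty$, with $d\ge n$ and $\gamma\le1$. In each case below, some one-pass test with the stated memory has risk $o(1)$.*

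*(i) If $s\ge2$ and $q\le c$, then $Csd\log d/\gamma^2$ bits suffice.*

*(ii) Assume (3.1) and $q_+:=q\log^3n\le1$. Put*
$$
\lambda_0=\lambda\wedge\sqrt{2\log n},\qquad w=\sqrt{2\log(1/q_+)}\wedge\bigl(\sqrt{2\log n}-\lambda_0\bigr).
$$
*Then $e^{2\sqrt{\log n}}\,nd\,q_+\,e^{-\lambda_0^2/2-\lambda_0w}$ bits suffice.*

*(iii) If $\lambda^2\vee\kappa^2\ge C\log d$, then $C(d/s)\log^2n$ bits suffice.*

Under the assumptions of Theorem 3.1 we have $q_\pm=n^{-b^2+o(1)}$, so $M_1$ and $M_2$ give the two terms of $\psi$. With $a_0=a\wedge1$, part (ii) gives the exponent
$$
1-b^2-a_0^2-2a_0\{b\wedge(1-a_0)\}=\psi(a,b).
$$
This proves Theorem 3.1. The two bounds also have the following consequences.

1. Under (3.1), if $(\lambda+\kappa)^2\log n\le1$ and $q\le c$, then $M^*\asymp sd\log d/\gamma^2$, with absolute constants. In this range, additional samples save no more than a constant factor of memory.
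2. At $\alpha=0$ and $\kappa=1$ we have $M^*\ge(d/s)\,n^{1-o(1)}$. Multiplying $n$ by $O(\log d)$ reduces this to $(d/s)\,n^{o(1)}$.
3. In the setting of Theorem 3.1, $M^*\ge qd\,n^{-o(1)}$ for every admissible $\alpha$. Raising $\lambda^2$ from $c_0\log d$ to $C\log d$ therefore lowers the memory by a factor of at least $n^{-o(1)}s^2/(n\gamma^2)$.

The last two statements place polynomial jumps on the two branches of $\bar\gamma^*$.

### 3.2 Reduction to a Single Feature

Theorem 3.2 is deduced from a result about general planted problems. Let $\nu$ be a distribution of full support on a finite set $\mathcal X$. Let $Q$ be an exchangeable distribution on $\mathcal X^s$, and put $\Lambda=dQ/d\nu^s$. Under the null, the $n\times d$ data matrix has i.i.d. entries with law $\nu$. Under the alternative, the restriction of each row to an unknown $s$-set is instead drawn independently from $Q$.

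**Definition 3.4 (Column automaton).** A column automaton reads one column $X=(x_1,\dots,x_n)\in\mathcal X^n$ and has a finite state space. Its initial state $V_0$ is independent of $X$, and $V_t$ is drawn from a distribution determined by $(t,V_{t-1},x_t)$. Its *rate* is $\max_{t',t}I(X;V_{t'},V_t)$ for $X\sim\nu^n$. A *summary of rate $r$* is either $V_t$ or $(V_{t-1},x_t)$, for some $t$ and some automaton of rate at most $r$.

**Definition 3.5 (Flatness).** Let $X_1,\dots,X_s$ be the columns of a matrix with $n$ independent rows from $Q$. Take independently randomized summaries of rate $r$ of $X_1,\dots,X_{s-1}$. Let $f$ be the density, with respect to $\nu^n$, of $X_s$ given these summaries. The problem is $(r,L,\eta)$-*flat* if, for all such summaries,
$$
\mathbb E\int(f-L)_+\,d\nu^n\le\eta\qquad\text{and}\qquad\int(\Lambda-L)_+\,d\nu^s\le\eta .
$$

By Jensen's inequality, the first bound persists when summaries are post-processed or discarded. Flatness is a statement about $s$ known columns, each compressed separately.

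**Theorem 3.6.** *Let $L\ge\max\{n,s,\log|\mathcal X|,100\}$ be an integer, and let $d\ge L^{120}$. If the problem is $(3M/d+1/L,\,L,\,\eta)$-flat, then every one-pass test with $M$ bits has risk at least $1-C(ns^2\eta+1/L)$.*

The test may mix features arbitrarily and may search exhaustively at every step. The theorem says that, to prove a lower bound, it is enough to give each feature its own automaton and a proportional share of the memory.

### 3.3 Implication for Estimation

Assume the conditions of Theorem 3.1, with $\kappa=o(1)$, $\lambda^2=o(\log d)$ and $d\ge(2n)^{C_0}$. Fix $\epsilon>0$. Suppose that a one-pass algorithm returns a unit vector $\hat v$ such that, for every $S$, we have $|\langle\hat v,\mathbf 1_S\rangle|\ge\epsilon\sqrt s$ with probability at least $\epsilon$. Then it uses at least $d\,n^{\psi(a,b)-o(1)}$ bits.

To see this, average $\langle\hat v,x_t\rangle^2$ over $n'=\lceil n/\log n\rceil$ further samples, using $O(\log n)$ further bits. The mean is $1$ under the null and at least $1+\epsilon^2\gamma/4$ when the estimator succeeds. The conditional variance is $O(1/n')=o(\gamma^2)$. We obtain a test of risk at most $1-\epsilon+o(1)$, and Theorem 3.2 applies with sample size $n+n'$.

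## A Proofs of the Main Results

### A.1 Proof of Theorem 3.6

We run the test on null data and construct a random support $S$ such that $(S,u_n)$ has nearly the law it would have if $S$ had been planted.

Fix the seed. It suffices to bound the total variation between the laws of $u_n$ under the null and under a uniformly random support. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to the null.

**Step 1: Pinned columns and sketches.** Permute the columns by an independent uniform permutation $\pi$ before giving them to the test. Define the *views*
$$
V_t=(\pi,u_t),\qquad W_t=(V_{t-1},x_t),
$$
so that $V_t$ is a function of $W_t$. Relabeling the columns and adjusting $\pi$ accordingly preserves the law of the data and the run of the test. It changes each view by a bijection. We refer to this fact as *symmetry*.

For a view $U$, let $h_U(k)=H(X_{k+1}\mid U,X_1,\dots,X_k)$. This sequence lies in $[0,L^2]$ and is nonincreasing by symmetry. Apply the pigeonhole principle to the sum over the $2n$ views with $t\ge1$. It gives $k_1\le L^{110}$ such that
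$$
h_U(k_1)-h_U(k_1+L^{90})\le2L^{-17}\quad\text{for each of these views.} \tag{A.1}
$$
Put $G=(X_1,\dots,X_{k_1})$.

For $j>k_1$ and $0\le t\le n$, let the *sketch* $\theta_{tj}$ consist of $L^8$ independent draws from $\mathrm{Law}(X_j\mid V_t,G)$. Each sketch uses fresh randomness. The variables $\zeta_j=(X_j,\theta_{0j},\dots,\theta_{nj})$ are exchangeable given $G$, and each takes at most $\exp(L^{12})$ values.

Let $h(k)=H(\zeta_{k_1+k+1}\mid G,\zeta_{k_1+1},\dots,\zeta_{k_1+k})$. The pigeonhole principle gives $k_2\le L^{60}$ such that
$$
h(k_2)-h(k_2+L^{10})\le L^{-38}. \tag{A.2}
$$
Put $\Theta=(G,\zeta_{k_1+1},\dots,\zeta_{k_1+k_2})$. Given $G$, it takes at most $\exp(L^{72})$ values.

Call the columns $j>k_1+k_2$ *free*. There are at least $d/2$ of them. Fix disjoint groups $\mathcal C_1,\dots,\mathcal C_s$ of $N=L^9$ free columns each, and call their union the *pool*. The following lemma is proved in §B.1.

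**Lemma A.1.**

*(a) Given $(\Theta,V_{t-1})$, the row $x_t$ is independent of the earlier rows and of the sketches $\theta_{t-1,j}$ of the free columns.*

*(b) For a set $A$ of at most $L^{10}$ free columns,*
$$
\mathbb E\,\mathrm{TV}\bigl(\mathrm{Law}(x_{t,A}\mid\Theta,V_{t-1}),\,\nu^{A}\bigr)\le\sqrt{2|A|}\,L^{-24}.
$$

*(c) Let $j\in\mathcal C_k$. Let $Z$ consist of $\Theta$, the variables $\zeta_i$ of the other groups, and a variable with at most $N^s$ values generated from these with fresh randomness. For $t\ge 1$ and $U\in\{V_t,W_t\}$,*
$$
\mathbb E\,\mathrm{TV}\bigl(\mathrm{Law}(X_j\mid U,Z),\,\mathrm{Law}(X_j\mid U,G)\bigr)\le L^{-8}.
$$

*(d) Each value of $\Theta$ determines a column automaton and, for each $t$, a randomized map from its state at time $t$ to a sketch, with the following properties. Let $\mathbb P^*$ give $\Theta$ its true law and generate the pool variables $\zeta_j$ from independent copies of this automaton with inputs from $\nu^n$. Then the laws of $(\Theta,\zeta_{\rm pool})$ under $\mathbb P$ and $\mathbb P^*$ are within $3L^{-13}$ in total variation. With probability at least $1-L^{-13}$, the automaton has rate at most $3M/d+1/L$.*

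We call $\Theta$ *good* when the rate bound in (d) holds.

**Step 2: Posteriors for the automata.** For $t\ge1$ and $0\le k\le s$, define *stage* $(t,k)$ as follows. A pool column $j$ displays
$$
\tau_j=\theta_{tj}\ \text{ if it is in one of the first $k$ groups},\qquad \tau_j=(\theta_{t-1,j},x_{tj})\ \text{ otherwise}.
$$
For $S\in\mathcal C_1\times\dots\times\mathcal C_s$, let $\Phi_{t,k}(S)$ be the likelihood ratio of $(\tau_j)_{j\in S}$ between two experiments. In the first, the $s$ automata read planted columns. In the second, they read null columns. Let $p_{t,k}$ be the probability vector proportional to $\Phi_{t,k}$. Set $\Phi_{0,s}=1$ and let $p_{0,s}$ be uniform.

We use the same definitions for a tuple $S'$ that meets only some of the groups. Let $f_{S'}$ be the conditional density of one further planted column, given the variables displayed at $S'$. For $j$ in a group that $S'$ does not meet,
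$$
\Phi(S',j)=\Phi(S')\,\phi_{S'}(\tau_j),\qquad \phi_{S'}(\tau)=\sum_xf_{S'}(x)\,\mathbb P^*(X_j=x\mid\Theta,\tau_j=\tau).
$$
Define $\bar\phi_{S'}$ in the same way from $\bar f_{S'}=f_{S'}\wedge L$. Where these objects are undefined, choose them arbitrarily, keeping $\bar f,\bar\phi\in[0,L]$ and keeping each $p$ a probability vector.

Fix a good $\Theta$ and work under $\mathbb P^*$. Within a group, the $\tau_j$ are i.i.d. and independent of the other groups. Over $\tau_j$, the function $\phi_{S'}$ has mean one, and $\bar\phi_{S'}$ has variance at most $L$. Multiplication by $\Phi(S')$ turns the null law at $S'$ into the planted law, so flatness gives
$$
\mathbb E^*\bigl[\Phi(S')\,(\phi_{S'}-\bar\phi_{S'})(\tau_j)\bigr]\le\eta. \tag{A.3}
$$
Adding one group therefore changes the average of $\Phi$ over tuples by at most $2\eta+\sqrt{L/N}$ in $L^1(\mathbb P^*)$. Hence, for tuples from any $m\le s$ specified groups,
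$$
\mathbb E^*\|p-N^{-m}\Phi\|=\mathbb E^*\Bigl|1-N^{-m}\sum_{S'}\Phi(S')\Bigr|\le\varepsilon:=2s\eta+L^{-3}. \tag{A.4}
$$

A *weight* is a nonnegative function $w(S)$ that depends on $(\Theta,\zeta_{\rm pool})$ and has total mass at most $L$. It defines a measure $[w]_t$ on triples $(\Theta,S,V_t)$ by
$$
[w]_t(\varphi)=\mathbb E\sum_Sw(S)\,\varphi(\Theta,S,V_t).
$$
Put $\mathbb Q_{t,k}=[p_{t,k}]_t$. This is a probability measure under which $(\Theta,V_t)$ has its null law.

Since $\|w-p_{t,k}\|\le L+1$ always, (A.4) and Lemma A.1(d) give the implication
$$
\mathbb E^*\bigl[\|w-N^{-s}\Phi_{t,k}\|\bigm|\Theta\bigr]\le\varepsilon+\eta\ \text{ for good }\Theta
\quad\Longrightarrow\quad\|[w]_t-\mathbb Q_{t,k}\|\le C\varepsilon. \tag{A.5}
$$

**Step 3: Updating the state.** We claim that
$$
\|\mathbb Q_{t,k}-\mathbb Q_{t,k-1}\|\le C\varepsilon. \tag{A.6}
$$
The two stages differ only in group $k$. They share the posterior $p'$ on tuples $S'$ from the other groups, and they share the functions $\bar f_{S'}$. In either stage, (A.3) and (A.4) show that the weight
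$$
w(S',j)=N^{-1}p'(S')\,\bar\phi_{S'}(\tau_j)
$$
satisfies the hypothesis of (A.5).

Draw $S'\sim p'$. Let $Z$ consist of $\Theta$, the $\zeta_i$ of the other groups, and $S'$. Fix $j\in\mathcal C_k$ and put $Y=\bar f_{S'}(X_j)\in[0,L]$. Take $U=V_t$ in stage $(t,k)$ and $U=W_t$ in stage $(t,k-1)$. We will show that
$$
\mathbb E\bigl|\mathbb E[Y\mid U,Z,\tau_j]-\bar\phi_{S'}(\tau_j)\bigr|\le CL^{-3}. \tag{A.7}
$$
This proves (A.6). Indeed, $V_t$ is a function of $U$ in both stages. For $|\varphi|\le1$, both values of $[w]_t(\varphi)$ are then within $CL^{-3}$ of the same number,
$$
N^{-1}\sum_{j\in\mathcal C_k}\mathbb E\bigl[\bar f_{S'}(X_j)\,\varphi(\Theta,(S',j),V_t)\bigr].
$$

To prove (A.7), note that $\tau_j$ provides $L^8$ independent draws from $\mathrm{Law}(X_j\mid U,G)$. When $U=W_t$, we obtain them by overwriting entry $t$ of each draw in $\theta_{t-1,j}$ with $x_{tj}$. Given $(U,G)$, these draws are independent of $(X_j,Z)$. Let $\hat Y$ be the average of $\bar f_{S'}$ over them. Lemma A.1(c) and the variance bound for an average give
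$$
\mathbb E\bigl|\mathbb E[Y\mid U,Z,\tau_j]-\hat Y\bigr|\le L\cdot L^{-8}+L\cdot L^{-4}.
$$
Since $\hat Y$ is a function of $(Z,\tau_j)$, Jensen's inequality gives the same bound for $\mathbb E[Y\mid Z,\tau_j]-\hat Y$.

Finally, $\mathbb E^*[Y\mid Z,\tau_j]=\bar\phi_{S'}(\tau_j)$. Test $Y-\bar\phi_{S'}(\tau_j)$ against functions of $(Z,\tau_j)$ bounded by one, and apply Lemma A.1(d). This gives
$$
\mathbb E\bigl|\mathbb E[Y\mid Z,\tau_j]-\bar\phi_{S'}(\tau_j)\bigr|\le6L^{-12}.
$$
The triangle inequality now yields (A.7).

**Step 4: Reading a row.** Let $K_t$ be the nonnegative kernel from $(\Theta,S,V_{t-1})$ to $(\Theta,S,V_t)$ defined as follows. It draws $x_t$ from $\mathrm{Law}(x_t\mid\Theta,V_{t-1})$, gives it weight $\Lambda(x_{t,S})\wedge L$, and updates the state.

An automaton's sketch at time $t-1$ does not depend on row $t$. Hence, $\mathbb P^*$-almost surely,
$$
\Phi_{t,0}(S)=\Phi_{t-1,s}(S)\,\Lambda(x_{t,S}).
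$$
By (A.4) and the second condition of flatness, the weight $w(S)=p_{t-1,s}(S)\,\{\Lambda(x_{t,S})\wedge L\}$ satisfies the hypothesis of (A.5) at stage $(t,0)$. By Lemma A.1(a), $[w]_t=\mathbb Q_{t-1,s}K_t$.

For every $S$, the total mass of $K_t$ is at most
$$
1+L\cdot\mathrm{TV}\bigl(\mathrm{Law}(x_{t,\rm pool}\mid\Theta,V_{t-1}),\,\nu^{\rm pool}\bigr).
$$
Let $\bar K_t$ be $K_t$ divided by the maximum of its mass and one. By Lemma A.1(b), replacing $K_t$ with $\bar K_t$ changes $\mathbb Q_{t-1,s}K_t$ by at most $2L^{-18}$. Combining this with (A.6) for $k=1,\dots,s$, we obtain
$$
\|\mathbb Q_{t,s}-\mathbb Q_{t-1,s}\bar K_t\|\le Cs\varepsilon. \tag{A.8}
$$

**Step 5: Conclusion.** Define probability measures $\mathbb M_t$ by
$$
\mathbb M_t(\varphi)=N^{-s}\sum_S\mathbb E\Bigl[\varphi(\Theta,S,V_t)\prod_{i\le t}\Lambda(x_{i,S})\Bigr].
$$
We have $\mathbb M_0=\mathbb Q_{0,s}$, and Lemma A.1(a) gives $\mathbb M_t\ge\mathbb M_{t-1}\bar K_t$. Since $\bar K_t$ has mass at most one, (A.8) implies
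$$
\|(\mathbb Q_{t,s}-\mathbb M_t)_+\|\le\|(\mathbb Q_{t-1,s}-\mathbb M_{t-1})_+\|+Cs\varepsilon .
$$
Therefore $\mathrm{TV}(\mathbb Q_{n,s},\mathbb M_n)\le Cns\varepsilon\le C(ns^2\eta+1/L)$.

Under $\mathbb Q_{n,s}$, the state $u_n$ has its null law. Under $\mathbb M_n$, because of the permutation $\pi$, it has its law under a uniformly random support. This proves the theorem. ∎

### A.2 Proof of Theorem 3.2

Throughout, $n$ is large. Condition (3.1) implies
$$
s\le n,\qquad\log d\le n,\qquad q\ge1/n,\qquad q_-\ge n^{-2},\qquad\beta^2\le n^{-1/2}.
$$
It also gives $\alpha^2=4\lambda^2q\gamma/\log d\le4c_0$, so we may assume $\alpha\le1/2$.

**Discretization.** Partition $[-n,n]$ into intervals of length $n^{-4}$, and add the two tails. Let $\mathcal X$ be this set of cells. From the cell of an entry, generate a new entry from $N(0,1)$ conditioned on that cell. This reproduces null entries exactly. Given $z$, it reproduces each of the $ns$ planted entries within $2n^{-4}$ in total variation. At a cost of $2n^{-2}$ in risk, we may thus assume that the test sees only the cells.

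Put $L=\lfloor d^{1/120}\rfloor$, and take $C_0$ large enough that $L\ge n^{20}$. Put $r=4(M_1\vee M_2)/d$. Since $M_2/d\ge n^{-8}\ge1/L$, we have $r\ge3M/d+1/L$. By Theorem 3.6, it suffices to prove $(r,L,n^{-8})$-flatness.

By Jensen's inequality, we may compute $f$ and $\Lambda$ for the undiscretized variables. The condition on $\Lambda$ holds because its second moment under the null is at most $e^{s\beta^2}\le2$.

Let $P_0=N(0,I_n)$ be the law of a null column and $P_1$ the law of a planted column $X=\beta z+g$. Let $P_{\rm sh}=N(\alpha\beta\mathbf 1,I_n)$. We use the same symbols for the joint law of a column and an automaton that reads it. The next two lemmas are proved in §B.2 and §B.3.

**Lemma A.2.** *For $0\le F\le1$, we have $E_1F\le e^{C(1+\kappa\sqrt{\log n})}E_{\rm sh}F+n^{-3}$.*

**Lemma A.3.** *There is an absolute constant $C_2$ with the following property. If $\delta,\delta'\in(0,1/2]$ and $\delta\delta'\ge C_2\beta^2$, then all nonnegative $F,F'$ satisfy*
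$$
E_1\bigl[F(z)^{1-\delta}F'(X)^{1-\delta'}\bigr]\le(E_1F)^{1-\delta}(E_1F')^{1-\delta'} .
$$

**Step 1: How much of a planted column is stored.** Consider a summary $V_t$ of rate $r$. Take $B=1$ if $M_1\ge M_2$, and $B=\lceil\log^2d\rceil$ otherwise. Split the first $t$ rows at times $0=t_0\le\dots\le t_B=t$ into blocks of length at most $\lceil n/B\rceil$. It suffices to treat the more informative variable $\xi=(V_{t_0},\dots,V_{t_B})$.

Its information density decomposes as
$$
\imath:=\log\frac{P(\xi\mid X)}{P_0(\xi)}=\sum_{k=1}^B\imath_k,\qquad
\imath_k=\log\frac{P(V_{t_k}\mid V_{t_{k-1}},\text{block }k)}{P_0(V_{t_k}\mid V_{t_{k-1}})}.
$$
Here $E_0\imath_k\le r$ and $E_0e^{-\imath_k}\le1$. The function $u-1+e^{-u}$ is nonnegative, and it is at least $u/(3B)$ for $u\ge1/B$. With $J_k=\imath_k\mathbf 1\{\imath_k>1/B\}$, it follows that
$$
E_0J_k\le3Br,\qquad P_0(J_k>0)\le3B^2r. \tag{A.9}
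$$

Define $Y=1\wedge n^{-1}\sum_kJ_k$, which measures the fraction of the column that is stored. If $Y<1$, then $\imath\le1+nY$. We claim that
$$
E_{\rm sh}Y\le Cq_-. \tag{A.10}
$$
The likelihood ratio $R$ of $P_{\rm sh}$ to $P_0$, on any set of rows, satisfies $E_0R^p\le e^{p(p-1)\lambda^2/2}$ for $p\ge1$. We also use the identity, for $0<u\le1$,
$$
T(u):=\inf_{p\ge1}u^{1-1/p}e^{(p-1)\lambda^2/2}=\exp\Bigl\{-\tfrac12\Bigl(\sqrt{2\log(1/u)}-\lambda\Bigr)_+^2\Bigr\}.
$$

*Case $M_1\ge M_2$.* By (A.9), $E_0Y\le12M_1/(nd)$. Hölder's inequality gives
$$
E_{\rm sh}Y\le12\,T\bigl(M_1/(nd)\bigr)=12q_-.
$$

*Case $M_1<M_2$.* Decompose $Y$ according to the first block with $J_k>0$:
$$
Y=\sum_kF_k\prod_{i<k}\mathbf 1\{J_i=0\},\qquad F_k=\mathbf 1\{J_k>0\}\Bigl(1\wedge n^{-1}\sum_{i\ge k}J_i\Bigr).
$$
Only nonempty blocks contribute, and there are at most $B\wedge n$ of them. When $J_i=0$, the transition probability in block $i$ is at most $e^{1/B}$ times its null average. The $k$th term therefore has $P_{\rm sh}$-expectation at most $e\,E_0[F_kR_kR_{>k}]$, where $R_k$ and $R_{>k}$ are the likelihood ratios of block $k$ and of the later blocks.

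Under $P_{\rm sh}$, $\log R_k$ has law $N(v/2,v)$ with $v\le\lambda^2/B+\beta^2\le1/(32\log n)$. Hence $P_{\rm sh}(R_k>e)\le n^{-4}$, and
$$
E_0[F_kR_kR_{>k}]\le e\,E_0[F_kR_{>k}]+n^{-4}.
$$
Under $P_0$, the variables $J_k$ and $R_{>k}$ are independent. Hölder's inequality and (A.9) give
$$
E_0[F_kR_{>k}]\le\inf_{p\ge1}\,(3B^2r/n)^{1-1/p}(3B^2r)^{1/p}e^{(p-1)\lambda^2/2}=3B^2r\,T(1/n).
$$
Summing over $k$, we get $E_{\rm sh}Y\le CB^3r\,T(1/n)+en^{-3}\le Cq_-$. This proves (A.10).

Let $c_1>0$ be a small constant, to be chosen in Step 3. By (A.10) and Lemma A.2, taking $C_1$ large ensures
$$
E_1Y\le q_1:=c_1q. \tag{A.11}
$$

**Step 2: How much is revealed about the hidden classes.** Put $\eta_0=n^{-10}$, and define
$$
\ell=\frac{P_1(\xi\mid z)}{P_1(\xi)},\qquad h=\frac{P(\xi\mid X)}{P_1(\xi)}.
$$
Apply Lemma A.3 for each fixed value of $\xi$, with $\delta=1/2$ and $\delta'=2C_2\beta^2$. Averaging with weights $P_1(\xi)$ gives $E_1[\ell^{1/2}h^{-\delta'}]\le1$.

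Next, $\log h=\imath+\log\{P_0(\xi)/P_1(\xi)\}$, and the ratio in braces has $P_1$-mean at most one. Finally, data processing for the $\chi^2$-divergence and (B.1) below give
$$
E_1\ell\le\Bigl\{1+\frac{\mathrm{Var}(E_1[z_1\mid X])}{1-\alpha^2}\Bigr\}^n\le e^{Cn\beta^2}.
$$
Apply Markov's inequality to these three bounds. Use the first two when $Y<1$ and the third when $Y=1$. With probability at least $1-3\eta_0$,
$$
\log\ell\le C(n\beta^2Y+\log n). \tag{A.12}
$$

For a summary $(V_{t-1},x_t)$, construct $\xi$ and $Y$ from the first $t-1$ rows, and then append $x_t$ to $\xi$. This multiplies $\ell$ by $P_1(x_t\mid z_t)/P_1(x_t)\le4$, so (A.12) still holds.

Now consider $s-1$ planted columns, with corresponding variables $\xi_j,Y_j,\ell_j$. They are independent given $z$. Let $\mathcal Z_j=\{z:\mathbb E[Y_j\mid z]>e^2q_1\}$. Apply Lemma A.3 with
$$
F=\mathbf 1_{\mathcal Z_j},\qquad F'=\mathbb E[Y_j\mid X_j],\qquad\delta=1/\log(1/\eta_0),\qquad\delta'=C_2\beta^2/\delta.
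$$
Since $F'\le1$ and $q_1^{-\delta'}\le e$, (A.11) gives
$$
e^2q_1\,\mathbb P(\mathcal Z_j)\le eq_1\,\mathbb P(\mathcal Z_j)^{1-\delta}.
$$
Thus $\mathbb P(\mathcal Z_j)\le\eta_0$. For $z$ outside all the $\mathcal Z_j$, conditional independence gives $\mathbb E[e^{\sum_jY_j}\mid z]\le e^{13sq_1}$. With probability at least $1-s\eta_0$, therefore,
$$
\sum_jY_j\le13sq_1+10\log n. \tag{A.13}
$$

The posterior density of $z$ with respect to the uniform law on $\{\pm1\}^n$ is
$$
\mu(z)=2^n\mathbb P(z)\cdot\frac{\prod_j\mathbb P(\xi_j)}{\mathbb P(\xi_1,\dots,\xi_{s-1})}\cdot\prod_j\ell_j .
$$
The first factor has mean $(1+\alpha^2)^n$, and the second has mean at most one. By Markov's inequality, (A.12) and (A.13),
$$
\mathbb P\{\mu(z)>e^K\}\le Cs\eta_0,\qquad K=n\alpha^2+C\{n\beta^2(sq_1+\log n)+s\log n\}. \tag{A.14}
$$

**Step 3: Flatness.** By (2.3) and (3.1),
$$
\beta^2K\le(c_0+Cc_1+C/C_0)\log d.
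$$
Here $C$ does not depend on $c_0,c_1,C_0$. Choose these three constants so that $1+2\beta^2K\le\frac12\log L$.

The conditional density of the last planted column is
$$
f(x)=2^{-n}\sum_z\mu(z)\,e^{\beta\langle z,x\rangle-n\beta^2/2}.
$$
Define $f'$ in the same way from $\mu'=\mu\mathbf 1\{\mu\le e^K\}$. By (A.14), $\mathbb E\int(f-f')\,dP_0\le Cs\eta_0$.

Put $\varrho=\tanh\beta^2$. Since $e^{\beta^2z_tz_t'}=\cosh(\beta^2)(1+\varrho z_tz_t')$, Lemma C.2 gives
$$
\int f'^2\,dP_0=4^{-n}\sum_{z,z'}\mu'(z)\mu'(z')e^{\beta^2\langle z,z'\rangle}
\le\cosh^n(\beta^2)\,\|\mu'\|_{1+\varrho}^2\le e^{\kappa^2/2+2\beta^2K}\le\sqrt L .
$$
Finally, $(f-L)_+\le(f-f')+f'^2/L$. Hence
$$
\mathbb E\int(f-L)_+\,dP_0\le Cn^{-9}+L^{-1/2}\le n^{-8}.
$$
This proves flatness. Theorem 3.6 bounds the risk from below by $1-Cn^{-5}-2n^{-2}\ge1-1/n$. ∎

### A.3 Proof of Theorem 3.3

In all three cases $\log d\le n$. With probability $1-o(1)$, every entry then lies in $[-n,n]$. We keep running sums with precision $n^{-3}$, using $O(\log n)$ bits each. The rounding errors are negligible in the comparisons below.

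**The scan.** Suppose that we have stored the signs of $n'$ fresh rows on some set of columns. Let $2\le k\le s$. Reject if some $k$-subset $A$ of the stored columns satisfies
$$
\frac1{n'}\sum_t\frac1k\Bigl(\sum_{j\in A}\operatorname{sign}x_{tj}\Bigr)^2>1+\frac{k\beta^2}{16}.
$$
Under the null, the summands have mean $1$. If $A\subset S$, their mean is
$$
1+(k-1)\,\mathbb P(|N(0,1)|\le\beta)^2\ge1+k\beta^2/8.
$$
Since $k\beta^2\le1$, their sub-exponential norm is at most $C$ in both cases. By Lemma C.3, the error probability for a fixed $A$ is at most $2\exp(-cn'k^2\beta^4)$. Suppose that
$$
n'k\beta^4\ge C\log d. \tag{A.15}
$$
A union bound over at most $d^k$ sets shows that the type-I error is $o(1)$. The type-II error is $o(1)$ whenever at least $k$ planted columns are stored.

**Part (i).** Store all columns, and take $k=s$ and $n'=\lceil Cs\log d/\gamma^2\rceil\le n$.

**Part (ii).** Put $n'=\lceil n/\log n\rceil$ and $p=q_+e^{w^2/2}\le1$. The test proceeds as follows.

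1. Use the seed to select each column independently with probability $p$.
2. For each selected column, compute the score $(n-n')^{-1/2}\sum_{t\le n-n'}x_{tj}$.
3. Keep the columns whose score exceeds $\lambda_0+w-1$.
4. Store their signs on the last $n'$ rows, and scan with $k=\lceil sq\log^2n\rceil$.

Condition (A.15) holds by (2.3). Given $z$, the planted scores are independent normal variables with variance one. Their common mean is $\lambda\sqrt{1-n'/n}+O_{\mathbb P}(\beta)$, which exceeds $\lambda_0-1/2$ with probability $1-o(1)$. On this event, each planted column is selected and kept with probability at least
$$
p\,\mathbb P\{N(0,1)>w\}\ge cq\log^{5/2}n.
$$
Since $sq\ge(\log d)/16$, at least $k$ planted columns are kept with probability $1-o(1)$.

It remains to count the memory. We have $\lambda_0+w\le\sqrt{2\log n}$, so the expected number of null columns kept is at most
$$
m=pd\,\exp\bigl\{-\tfrac12(\lambda_0+w)^2+\sqrt{2\log n}\bigr\}.
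$$
Abort if more than $2pd$ columns are selected or more than $s+m\log n$ are kept. This happens with probability $o(1)$. The memory is at most
$$
Cpd\log n+n'(s+m\log n)\le Cnm,
$$
where we used $nm\ge pd\,e^{\sqrt{2\log n}}$ and $pd\ge n^2$. For large $n$, this is below the stated bound.

**Part (iii).** Select each column with probability $1\wedge(\log n)/s$. With probability $1-o(1)$, at most $2d(\log n)/s$ columns are selected, and under the alternative one of them is planted. Abort if there are more.

Reject if some selected column has $n^{-1}\sum_tx_{tj}>\alpha\beta/2$ when $\lambda\ge\kappa$, or $n^{-1}\sum_tx_{tj}^2>1+\beta^2/2$ when $\lambda<\kappa$. By Gaussian tail bounds and Lemma C.3, the remaining error is at most $Cd\exp\{-c(\lambda^2\vee\kappa^2)\}=o(1)$. ∎

## B Proofs for Technical Lemmas

### B.1 Proof of Lemma A.1

**(a)** Fix the values of $\pi$ and $\Theta$. The conditional probability of the data matrix is proportional to a product over rows. The factor for row $t$ has three parts:

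- the probability $\nu^d(x_t)$;
- the indicator that $x_t$ agrees with the pinned columns;
- the probability of the pinned sketches at time $t$, given $(V_t,G)$.

This factor depends only on $(u_{t-1},x_t)$. Fixing $u_{t-1}$ therefore separates the rows before $t$ from the others. The sketches of the free columns at time $t-1$ depend only on $(V_{t-1},G)$ and fresh randomness.

**(b)** The free entries of $x_t$ are i.i.d. with law $\nu$ and independent of $(G,V_{t-1})$. The free columns contain at least $d/(4|A|)$ disjoint sets $A'$ of size $|A|$. By symmetry, the quantities $I(x_{t,A'};\Theta\mid G,V_{t-1})$ are all equal. By independence, their sum is at most $H(\Theta\mid G)\le L^{72}$. Hence $I(x_{t,A};\Theta,V_{t-1})\le4|A|L^{-48}$, and Pinsker's inequality gives the claim.

**(c)** We have $H(Z\mid G)\le2L^{72}$. Take a set $J\ni j$ of $L^{90}$ free columns that avoids the other groups. By symmetry, subadditivity and the chain rule,
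$$
L^{90}H(X_j\mid U,Z)\ge H(X_J\mid U,Z)\ge H(X_J\mid U,G)-2L^{72}\ge L^{90}h_U(k_1+L^{90})-2L^{72}.
$$
With (A.1), this gives $I(X_j;Z\mid U,G)\le3L^{-17}$. Pinsker's inequality gives the claim.

**(d)** Fix a free column $j$. Given $\Theta$, let the automaton have initial law $\mathrm{Law}(V_0\mid\Theta)$ and transitions $\mathrm{Law}(V_t\mid V_{t-1},x_{tj},\Theta)$. It generates sketches by sampling from $\mathrm{Law}(X_j\mid V_t,G)$. Undefined conditional laws are chosen arbitrarily.

By (a), the true conditional law of $(X_j,V_0,\dots,V_n)$ uses the same transitions. The only difference is that $x_{tj}$ is drawn from $\mathrm{Law}(x_{tj}\mid\Theta,V_{t-1})$ instead of $\nu$. Let $\Delta(\Theta)$ be the total variation distance between the true law and the automaton's law. Coupling the steps one at a time and using (b), we obtain $\mathbb E\Delta\le2L^{-23}$.

Let $\rho_\Theta=\mathrm{Law}(\zeta_j\mid\Theta)$, which is the same for all free $j$. The chain rule and (A.2) give
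$$
\mathbb E\,D\bigl(\mathrm{Law}(\zeta_{\rm pool}\mid\Theta)\,\big\|\,\rho_\Theta^{\otimes sN}\bigr)=\sum_{i=0}^{sN-1}\{h(k_2)-h(k_2+i)\}\le L^{-28}.
$$
The distance between $\mathbb P$ and $\mathbb P^*$ is therefore at most $L^{-14}+L^{10}\,\mathbb E\Delta\le3L^{-13}$.

It remains to bound the rate. Except with probability $2L^{-15}+\exp(-L^{72})\le L^{-13}$, the value $\vartheta$ of $\Theta$ satisfies
$$
\Delta(\vartheta)\le L^{-8},\qquad\mathbb P(\vartheta\mid G)\ge\exp(-2L^{72}).
$$
Fix such a value. Given $(u_{t'},u_t,\vartheta)$, the pair $(\pi,X_{\rm free})$ has density at most $1/\mathbb P(u_{t'},u_t,\vartheta\mid G)$ with respect to its unconditional law. Average the logarithm of this bound over the two states, and apply the chain rule. We obtain
$$
\mathbb E\Bigl[D\bigl(\mathrm{Law}(X_{\rm free}\mid V_{t'},V_t,\vartheta)\,\big\|\,(\nu^n)^{\rm free}\bigr)\Bigm|\vartheta\Bigr]\le2M\log2+2L^{72}.
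$$
Relative entropy from a product measure is superadditive over coordinates. By symmetry among the free columns,
$$
I(X_j;V_{t'},V_t\mid\Theta=\vartheta)\le\frac2d\,(2M\log2+2L^{72})\le\frac{3M}d+4L^{-48}.
$$
By Lemma C.1, passing to the automaton's law changes this mutual information by at most $2\{L^{-6}+h_2(L^{-8})\}\le L^{-2}$. The rate is thus at most $3M/d+1/L$. ∎

### B.2 Proof of Lemma A.2

Let $R=dP_1/dP_{\rm sh}$, and let $\tilde z_1,\dots,\tilde z_p$ be independent copies of $z_1-\alpha$. For an integer $p\ge2$, Gaussian integration gives
$$
E_{\rm sh}R^p=\bigl(\mathbb Ee^{\beta^2U}\bigr)^n,\qquad U=\sum_{i<i'}\tilde z_i\tilde z_{i'}=\tfrac12\Bigl\{\Bigl(\sum_i\tilde z_i\Bigr)^2-\sum_i\tilde z_i^2\Bigr\}.
$$
The variable $U$ is centered and has sub-exponential norm at most $Cp$. By Lemma C.3, $E_{\rm sh}R^p\le e^{Cp^2\kappa^2}$ whenever $p\beta^2\le c$.

Put $\bar\kappa=\kappa+(\log n)^{-1/2}$ and $p=1+\lceil\sqrt{\log n}/\bar\kappa\rceil$. Then $p\le2+\log n$, so $p\beta^2=o(1)$. For $\omega=\exp(C'\bar\kappa\sqrt{\log n})$ with $C'$ large,
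$$
P_1(R>\omega)\le\omega^{1-p}e^{Cp^2\kappa^2}\le n^{-3}.
$$
The lemma follows from $E_1F\le\omega E_{\rm sh}F+P_1(R>\omega)$. ∎

### B.3 Proof of Lemma A.3

Put $p=1/(1-\delta)\le2$ and $p'=1/\delta'\ge2$. By Hölder's inequality, it suffices to prove $\|E_1[F\mid X]\|_{p'}\le\|F\|_p$ for $F\ge0$. Since $p\le p'$, this inequality tensorizes by Minkowski's integral inequality (see Ahlswede and Gács, 1976). We may therefore take $n=1$.

Normalize $F=1+u(z-\alpha)$. Since $F\ge0$ and $\alpha\le1/2$, we have $|u|\le2$ and $F\le4$. Then $E_1[F\mid X]=1+u\,m(X)$, where
$$
m(x)=\tanh(\beta x+\operatorname{artanh}\alpha)-\alpha,\qquad E_1m(X)=0,\qquad|m(x)|\le\beta|x|. \tag{B.1}
$$
Thus $m(X)$ is centered with sub-Gaussian norm at most $C\beta$, and
$$
\|1+um\|_{p'}\le\bigl(E_1e^{p'um}\bigr)^{1/p'}\le\exp(Cu^2\beta^2/\delta').
$$
On the other hand, Taylor's theorem on $[0,4]$ gives $E_1F^p\ge1+c\delta u^2$. Hence $\|F\|_p\ge\exp(c\delta u^2)$. The two bounds imply the claim when $\delta\delta'\ge C_2\beta^2$. ∎

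## C Supporting Lemmas

**Lemma C.1 (Continuity of conditional entropy).** *Suppose that the laws of $(A,B)$ and $(A',B')$ are within $\delta\le1/2$ in total variation, and that $A,A'$ take values in a set of size $k$. Then*
$$
|H(A\mid B)-H(A'\mid B')|\le\delta\log k+h_2(\delta),
$$
*where $h_2$ is the binary entropy.*

*Proof.* Couple the pairs so that they agree on an event $\mathcal E$ of probability at least $1-\delta$. Conditioning on $\mathbf 1_{\mathcal E}$ shows that each entropy exceeds $\mathbb P(\mathcal E)H(A\mid B,\mathcal E)$ by an amount in $[0,\ \delta\log k+h_2(\delta)]$. ∎

**Lemma C.2 (Bonami's inequality; O'Donnell, 2014, Chapter 9).** *Let $z,z'$ be independent and uniform on $\{\pm1\}^n$, and let $0\le\varrho\le1$. For every real function $F$,*
$$
\mathbb E\Bigl[F(z)F(z')\prod_t(1+\varrho z_tz_t')\Bigr]\le\|F\|_{1+\varrho}^2 .
$$

**Lemma C.3 (Sub-exponential variables; Vershynin, 2018, §§2.7–2.8).** *Let $U$ be centered with sub-exponential norm at most $K$. Then $\mathbb Ee^{uU}\le e^{Cu^2K^2}$ for $|u|\le c/K$. For $0\le v\le K$, the average $\bar U$ of $m$ independent copies satisfies $\mathbb P(|\bar U|>v)\le2\exp(-cmv^2/K^2)$.*
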